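# The price in rows of full strengthening

Claude

*Autonomous unpublished manuscript*

**Abstract** The multi-row intersection cut model can be strengthened by restoring the bounds on basic variables, the integrality of nonbasic variables, or their upper bounds. In the experiments of Louveaux, Poirrier and Salvagnin, two-row cuts gain little from any single strengthening, and much more from all three together. We ask whether singly strengthened models can make up the difference with more rows and more rounds. We consider bounded mixed-integer programs, and allow rows to be linear combinations of constraints. For $m\ge2$, we show that the cuts from fully strengthened $m$-row models with $n$ upper bounds on continuous variables always have finite rank with respect to lifted $k$-row cuts if and only if $k\ge m+n$. For $m=1$, two rows suffice for every $n$. Moreover, given $k$, $r$ and $\varepsilon>0$, we construct an instance on which one fully strengthened two-row cut closes the whole integrality gap. On that instance, all singly strengthened $k$-row cuts together close at most a fraction $\varepsilon$ of the gap in $r$ rounds, and never close all of it. These are worst-case results: our instances have many integer variables and large coefficients.

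**Mathematics Subject Classification** 90C11 (Mixed integer programming)

## 1 Overview

There are two natural ways to improve a relaxation from which cutting planes are generated. One can give it more rows, or one can keep more of the constraints on its variables. In this paper, we study to what extent the first can stand in for the second.

We consider the five relaxations of a mixed-integer program (MIP) compared by Louveaux, Poirrier and Salvagnin [18]. The weakest is the intersection cut model [2]

$$P_I:=\{(\xi,\sigma)\in\mathbb Z^m\times\mathbb R^h_+:\ \xi=f+R\sigma\}.$$

Three others add one type of constraint to it. The model $P_{S\text{-free}}$ adds bounds on the basic variables $\xi$ [15]. The model $P_{\text{lifting}}$ requires $\sigma_j\in\mathbb Z$ for $j$ in a set $J$ [14], and we call all its valid inequalities *lifted cuts*. The model $P_{IU}$ adds upper bounds $\sigma\le U$ [1]. The last model, $P_{\text{full}}$, adds all three types.

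With two rows, the average gap closed in [18] is 29.1 % for $P_I$, between 30.5 % and 31.2 % for the single strengthenings, and 37.5 % for $P_{\text{full}}$. The authors caution that their figure for $P_{\text{lifting}}$ is less reliable than the others. With one row, $P_{\text{full}}$ improves only slightly on Gomory mixed-integer cuts.

We now review the theoretical work closest to these comparisons.

Dash, Dey and Günlük [6,7] show that crooked cross cuts describe the convex hull of any mixed-integer set with two integer variables, and relate these cuts to three-row relaxations. This covers the two-row versions of $P_{S\text{-free}}$ and $P_{IU}$, however many bounds they contain. Dash, Günlük and Molinaro [9] show that cross cuts cannot always be obtained from two-row relaxations in one round. These results do not cover $P_{\text{full}}$, which has arbitrarily many integer variables.

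Cook, Kannan and Schrijver [5] give a valid inequality of infinite split rank. Li and Richard [17] and Dash and Günlük [8] extend their example to multi-branch splits. Dey and Louveaux [13] and Basu, Cornuéjols and Margot [3] characterize the intersection cuts of infinite split rank, and Del Pia [11] treats general families of lattice-free disjunctions. In these works, the restricted resource is the disjunction. In ours it is the number of rows, and a lifted cut may use the integrality of all the variables at once.

Dash, Günlük and Wolsey [10] study one-row sets with integer variables and bounded continuous variables. They bound the number of distinct coefficients of the continuous variables in a facet, in terms of the number of integer variables.

We are thus led to the following question: How many rows does a singly strengthened model need in order to reproduce the cuts of $P_{\text{full}}$, if any finite number of rounds is allowed?

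For lifted cuts, we give the exact answer. One can always spend an extra row on each upper bound of a continuous variable. If $P_{\text{full}}$ has a single row, one extra row is enough for all these bounds together. If it has two rows or more, none of the extra rows can be saved in the worst case. In particular, no fixed number of rows reproduces all fully strengthened two-row cuts, even if the four weaker models are used together.

Section 2 defines the closures, states the two theorems, and gives the upper bounds that hold after one round. Section 3 deals with one-row models. We build our instances in Sect. 4, prove the lower bound on the number of rows in Sect. 5, and estimate the gap closed in Sect. 6.

## 2 Multi-row closures

We denote by $z$ the vector of all variables, and by $x\in\mathbb R^d$ its integer-constrained part. Throughout, $P$ is a compact convex set such that $X:=\{z\in P:x\in\mathbb Z^d\}$ is nonempty. When $P$ is a rational polytope, we call it a *bounded MIP*. An *integer form* is an affine function of $x$ with integer coefficients. A *slack* of $P$ is a rational affine function that is nonnegative on $P$.

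**Definition 1** A *$k$-row model* of $P$ consists of

- integer forms $\xi_1,\dots,\xi_k$, slacks $\sigma_1,\dots,\sigma_h$, and rational $f,R$ such that $\xi=f+R\sigma$ on $P$;
- a set $J$ such that $\sigma_j$ is an integer form for all $j\in J$;
- lower and upper bounds on $\xi$ and upper bounds on $\sigma$, rational or infinite, that are valid on $P$.

Regarding $\xi$ and $\sigma$ as independent variables, these data define the five sets of Sect. 1. The variables $\sigma_j$ with $j\notin J$ are *continuous*. A *cut* is a rational inequality valid for one of these sets, read as an inequality in $z$ modulo the equations of $P$.

As in the closures described in [18, Sect. 4], rows may be linear combinations of rows of any tableau. We also allow $\xi_i$ to be the zero form, in which case the row is a combination of constraints read modulo 1. Our upper bounds use this freedom.

Let $\mathcal L_k(P)$ be the set of points satisfying all lifted $k$-row cuts. Let $\mathcal C_k(P)$ be the set of points satisfying all $k$-row cuts from $P_I$, $P_{S\text{-free}}$, $P_{\text{lifting}}$ and $P_{IU}$. Every slack yields a cut, so both closures are compact convex sets between $X$ and $P$. A superscript $r$ denotes $r$ rounds of a closure. Clearly $\mathcal L_{k+1}(P)\subseteq\mathcal L_k(P)$.

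Suppose that a rational affine map $\Psi$ sends $P$ into $\tilde P$, and that its integer-constrained coordinates are integer forms. Every model of $\tilde P$ then gives a model of $P$ by composition, so

$$\Psi(\mathcal L_k^r(P))\subseteq\mathcal L_k^r(\tilde P).\tag{1}$$

In particular, $\mathcal L_k$ is monotone. We can now state our results.

**Theorem 1** *Let $m,k\ge1$ and $n\ge0$. The following statements are equivalent.*

(i) *For every bounded MIP $P$, every cut from an $m$-row model $P_{\text{full}}$ with at most $n$ finite upper bounds on continuous variables is valid for $\mathcal L_k^r(P)$ for some $r$.*

(ii) *Either $k\ge m+n$, or $m=1$ and $k\ge2$.*

*When $k\ge m+n$, one round suffices.*

**Theorem 2** *For all $k,r\ge1$ and $\varepsilon>0$, there is a bounded MIP $P$ with a variable $v$ whose minimum is $-1$ over $P$ and $0$ over $X$, such that*

(a) *$v\ge0$ is a cut from a two-row model $P_{\text{full}}$;*

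(b) *the minimum of $v$ over $\mathcal C_k^r(P)$ is at most $-1+\varepsilon$;*

(c) *the minimum of $v$ over $\mathcal C_k^{r'}(P)$ is negative for every $r'$.*

We first show that constraints involving only integer variables cost no rows. This is a variant of the classical aggregation of integer equations, see e.g. [4].

**Lemma 1** *Let $Q$ be a rational polytope containing the projection of $P$ onto $x$. Let $\sigma$ be a vector of slacks satisfying, on $P$, bounds $\sigma\le U$ and $k\ge1$ rational affine equations $R\sigma=H(x)$. Suppose that the rational affine function $g=\beta(x)+\alpha^T\sigma$ is nonnegative on*

$$Z:=\{(x,\sigma):\ x\in Q\cap\mathbb Z^d,\ 0\le\sigma\le U,\ R\sigma=H(x)\}.$$

(a) *If $\alpha_j>0$ whenever $U_j=\infty$, then $g\ge0$ is a cut from a $k$-row model $P_{\text{full}}$ whose only bounds, besides nonnegativity of the nonbasic variables, are $\sigma\le U$.*

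(b) *If all $U_j$ are infinite, then $g\ge0$ is valid for $\mathcal L_k(P)$.*

*Proof* (a) After an integer translation, $Q=\{x\ge0:Ex\le b\}$, where $E$ and $b$ are integer and $E$ has an all-ones row. We use $x$ and $x':=b-Ex$ as nonbasic integer variables. Regarding them as independent, let $\rho:=Ex+x'-b$. By adding a suitable combination of the components of $\rho$ to $g$, we obtain a function $\hat g$ with positive coefficients on $x$ and $x'$. The set

$$B:=\{(x,x',\sigma)\ge0:\ x,x'\text{ integer},\ \sigma\le U,\ \hat g<0\}$$

is then bounded, and $\rho$ takes finitely many values on it. We can thus choose a rational vector $\gamma$ such that, on $B$, $|\gamma^T\rho|>\|R\sigma-H(x)\|_\infty$ whenever $\rho\ne0$. Consider the rows

$$\xi=\tfrac1M\left(R\sigma-H(x)+(\gamma^T\rho)e_1\right),$$

which hold on $P$ with $\xi=0$. Take the integer $M$ so large that the right-hand side has norm less than one on $B$. A point of the model that lies in $B$ has $\xi=0$, hence $\rho=0$, hence $(x,\sigma)\in Z$. Then $\hat g=g\ge0$, a contradiction.

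(b) Since $Z\ne\emptyset$, linear programming duality at any feasible $x$ gives a rational $\pi$ with $\alpha-R^T\pi\ge0$. We may thus assume that $\alpha\ge0$. Apply (a) to $g+\delta\mathbf 1^T\sigma$ for rational $\delta>0$, and let $\delta$ tend to zero. □

**Proposition 1** *A cut from an $m$-row model $P_{\text{full}}$ with $n$ finite upper bounds on continuous variables is valid for $\mathcal L_{m+n}(P)$.*

*Proof* Choose $Q$ so that all the bounds on the integer variables of the model, basic or nonbasic, hold on $Q$. Write each of the $n$ remaining upper bounds as an equation $\sigma_j+\bar\sigma_j=U_j$ with a new slack $\bar\sigma_j$. Then apply Lemma 1(b). □

The next proposition lets us bound the strength of the other weak models by that of lifted cuts. It follows the idea behind the three-row relaxations of [6,7].

**Proposition 2** *Let $P^0\supseteq P$ be a rational polytope and $\xi$ a vector of $k$ integer forms. If a rational affine function $g$ is nonnegative on $\{z\in P^0:\xi\in\mathbb Z^k\}$, then it is nonnegative on $\mathcal L_{2^k-1}(P)$. Consequently, $\mathcal L^r_{2^k-1}(P)\subseteq\mathcal C^r_k(P)$ for all $r$.*

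*Proof* We may assume that $C:=\xi(P^0\cap\{g<0\})$ is nonempty. It has no integer point, and is described by finitely many strict and nonstrict inequalities with integer coefficients. Replacing each $h\le0$ by $h-1<0$ adds no integer solution. By Doignon's theorem [16], a finite family of convex sets in $\mathbb R^k$ without a common integer point has a subfamily of at most $2^k$ sets with the same property. We thus obtain at most $2^k$ affine functions $h_i$, all negative on $C$, such that $\max_ih_i\ge0$ on $\mathbb Z^k$.

Since $g\ge0$ on $P^0\cap\{h_i(\xi)\ge0\}$, there is a rational $\gamma_i\ge0$ such that $\sigma_i:=g-\gamma_ih_i(\xi)$ is a slack of $P^0$. At most $2^k-1$ equations express that $\sigma_i+\gamma_ih_i(\xi)$ is the same for all $i$. This common value is nonnegative when $x$ is integer and $\sigma\ge0$, so Lemma 1(b) applies.

For a cut from $P_I$, $P_{S\text{-free}}$ or $P_{IU}$, define $P^0$ by the linear constraints of the model and a large box. As $k\le2^k-1$, this proves the inclusion for $r=1$. The general case follows by monotonicity. □

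## 3 One-row models

With a single row, an optimal solution fills the continuous variables in order of increasing cost. We use this to replace all their bounds by one additional row.

We rely on two known facts. The successive split closures $P_1,P_2,\dots$ of a bounded MIP are rational polytopes [5], and their intersection is $\operatorname{conv}(X)$ [12,19]. The induction on faces below is in the manner of Del Pia and Weismantel [12].

**Proposition 3** *Every cut from a one-row model $P_{\text{full}}$ is valid for $\mathcal L_2^r(P)$ for some $r$.*

*Proof* As $P$ is bounded, we may give finite bounds to all the variables of the model. Continuous variables that do not appear in the row only contribute their bounds to its convex hull, and can be dropped. By (1), we may assume that $P$ is the linear relaxation of the model. After scaling and complementing the continuous variables,

$$P=\Big\{(x,s):\ x\in Q,\ 0\le s\le U,\ \sum_js_j=p(x)\Big\},$$

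where $Q$ is a box and $p$ is affine. Proposition 2 with $k=1$ gives $\mathcal L_2^r(P)\subseteq P_r$.

Let $v=c^Ts-q(x)$ be a rational affine function that is nonnegative on $X$. We use induction on the dimension of the face $\Phi:=\operatorname{conv}(X)\cap\{v=0\}$. If $\Phi$ is empty, then $v\ge0$ on some $P_r$ by compactness. Otherwise, let

$$\varphi(b):=\min\Big\{c^Ts:\ \sum_js_j=b,\ 0\le s\le U\Big\}.$$

This function is convex and piecewise linear. By validity, no point of the finite set $F:=\{(p(x),q(x)):x\in Q\cap\mathbb Z^d\}$ lies strictly above its graph. At every point of $X\cap\Phi$, the vector $s$ attains $\varphi(p)$, and $q=\varphi(p)$. Let $[p^-,p^+]$ be the range of $p$ on $\Phi$.

*Case 1: $\varphi$ is affine on $[p^-,p^+]$.* Let $\varphi_0\le\varphi$ be a rational affine function that agrees with $\varphi$ there. Scale $q-\varphi_0(p)$ by a positive number to get an integer form $\xi$. On $P$ we have $v\ge\varphi_0(p)-q$, so $v\ge0$ where $\xi\le0$. Since $\xi$ vanishes on $\Phi$, we have $v>0$ on $\operatorname{conv}(X)\cap\{\xi\ge1\}$, hence on $P_r\cap\{\xi\ge1\}$ for some $r$. Thus $v\ge0$ on $P_{r+1}$.

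*Case 2: $\varphi$ has a breakpoint in $(p^-,p^+)$.* Let $p^-=b_0<b_1<\dots<b_l=p^+$ consist of the two endpoints and all such breakpoints, and let $a_i:=(b_i,\varphi(b_i))$.

For a breakpoint $b$ and an optimal $s$, the number $\min\{p,b\}$ is the sum of the $s_j$ whose cost is at most the slope of $\varphi$ to the left of $b$. Consider the piecewise linear function of $p\in[p^-,p^+]$ that interpolates the value one at $b_i$ and zero at the other nodes. It is a linear combination of $1$, $p$ and the functions $\min\{p,b\}$. It therefore agrees on $X\cap\Phi$ with a rational affine function $\eta_i$ of $s$. On $\Phi$, we get $\eta_i\ge0$ and

$$\sum_i\eta_i=1,\qquad\sum_i\eta_ia_i=(p,q).\tag{2}$$

Discard the indices for which $\eta_i$ is identically zero on $\Phi$. The indices $0$ and $l$ remain. If a third one remains, the polygon $D:=\operatorname{conv}\{a_i\}$ is two-dimensional, and its interior contains no point of $F$. If not, replace $a_l$ by the two points $a_l\pm(0,\delta)$, each with the function $\eta_l/2$. The open segment from $a_0$ to $a_l$ lies strictly above the graph and $F$ is finite, so $D$ has the same two properties for small rational $\delta>0$.

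Three of the vectors $(a_i,1)$ form a basis of $\mathbb R^3$. By adding functions that vanish on $\Phi$ to the three corresponding $\eta_i$, we can make (2) hold on the whole space. For a large integer $C$, each $\sigma_i:=\eta_i+Cv$ is nonnegative on $\operatorname{conv}(X)$ and defines a face strictly contained in $\Phi$. By induction, all the $\sigma_i$ are slacks of $\mathcal L_2^r(P)$ for some $r$. Denoting by $\bar a$ the average of the $a_i$, they satisfy the two equations

$$\sum_i\sigma_i(a_i-\bar a)=(p(x),q(x))-\bar a.$$

A solution with $\sigma\ge0$ and $\sum_i\sigma_i<1$ puts $(p(x),q(x))$ in the interior of $D$, which is impossible for $x\in Q\cap\mathbb Z^d$. By Lemma 1(b), $\sum_i\sigma_i-1\ge0$ on $\mathcal L_2^{r+1}(P)$. The left-hand side is a positive multiple of $v$. □

## 4 A family of instances

Fix $m\ge1$ and $n\ge0$. We start with the continuous variables $u=(s,t)$, where $s=(s_0,\dots,s_{n+1})$ and $t=(t_1,\dots,t_{m-1})$. They range over the box $K:=[0,2]^{n+m+1}$. Let

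$$p:=\sum_is_i,\qquad q:=\sum_ii\,s_i,\qquad Au:=(p,q,t),\qquad c:=(0,1,\dots,1)\in\mathbb R^{m+1}.$$

We single out $n+m+1$ faces of $K$:

$$\begin{aligned}\Gamma_j&:=\{u\in K:\ s_i=2\text{ for }i<j,\ s_i=0\text{ for }i>j\},&&0\le j\le n+1,\\ \Gamma_{n+1+l}&:=\{u\in K:\ t_l=0\},&&1\le l\le m-1.\end{aligned}$$

Let $u^j$ be the center of $\Gamma_j$. Let $K_0$ be the convex hull of all these faces, which is full-dimensional. For $0\le j\le n+1$, define

$$\ell_j:=q-jp+j(j+1)=\sum_{i<j}(j-i)(2-s_i)+\sum_{i>j}(i-j)s_i.\tag{3}$$

This function is nonnegative on $K$ and vanishes on $\Gamma_j$.

The integer variables will select a point on one of the faces $\Gamma_j$. To build them, we use the next lemma, which lets prescribed rational points play the role of integer points.

**Lemma 2** *Let $W\subset\mathbb Q^N$ be finite. There exist an integral polytope $Q\subset\mathbb R^N\times\mathbb R^{N'}$ and a rational linear map $\kappa$ to $\mathbb R^N$, with $\kappa(\omega,0)=\omega$ for all $\omega\in\mathbb R^N$, such that*

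(a) *$\kappa$ maps every integer point of $Q$ into $W\cup(\operatorname{conv}(W)\cap\mathbb Z^N)$;*

(b) *for $\omega\in W$, the point $(\omega,0)$ is an average of integer points of $Q$ that $\kappa$ maps to $\omega$.*

*Proof* Let $D\ge2$ be a common denominator for $W$. For each $\omega\in W$, introduce a block $\tau_\omega$ of $D-1$ coordinates. Consider the $D$ integer points

$$(D\omega,-\mathbf 1),\ (0,e_1),\ \dots,\ (0,e_{D-1}),$$

where the second component is $\tau_\omega$ and the other blocks are zero. Their average is $(\omega,0)$. The map $\kappa(\chi,\tau):=\chi+\sum_{\omega}(\mathbf 1^T\tau_\omega)\omega$ sends each of them to $\omega$. Let $Q$ be the convex hull of all these points. Then (b) holds, and $\kappa(Q)=\operatorname{conv}(W)$.

Let $(\chi,\tau)$ be an integer point of $Q$. If $\tau=0$, its image is the integer point $\chi$. Suppose that $\tau_\omega\ne0$. Write $(\chi,\tau)$ as a convex combination of the generators, and let $\lambda$ be the total weight of those associated with $\omega$. Then $1\le\|\tau_\omega\|_\infty\le\lambda$. Thus $\lambda=1$ and the image is $\omega$. □

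Let

$$Y:=\{y=(y_0,\dots,y_{n+m}):\ \mathbf 1^Ty=1,\ y\ge-\tfrac12\mathbf 1\}.$$

The integer points of $Y$ are the unit vectors $e_j$, and they all lie in its relative interior. Define

$$\pi(u,y):=\Big(\tfrac1M\big(Au-\sum_jy_jAu^j\big),\ y\Big),$$

where the integer $M$ is so large that the first block has all its entries in $(-1,1)$ on $K_0\times Y$. The only integer points of $\pi(K_0\times Y)$ are then $\pi(u^j,e_j)=(0,e_j)$. The linear map $H_0(\delta,y):=M\delta+\sum_jy_jAu^j$ satisfies $H_0(\pi(u,y))=Au$.

Apply Lemma 2 to the image under $\pi$ of the vertex set of $K_0\times Y$, and let $H:=H_0\circ\kappa$. Our instance is the bounded MIP

$$P:=\{(x,u,v):\ x\in Q,\ u\in K,\ v\ge-1,\ Au=H(x)+vc\},\tag{4}$$

with integer variables $x$. From now on, $P$ and $X$ refer to (4). We write

$$[u,y]:=\big((\pi(u,y),0),\,u,\,0\big),\qquad\Sigma:=\{[u,y]:u\in K_0,\ y\in Y\},\qquad z^j:=[u^j,e_j].$$

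We use $(s,t,y)$ as coordinates on $\Sigma$. Observe that on $\Sigma$, every affine function of $x$ is an affine function of $(p,q,t,y)$.

**Proposition 4** (a) *We have $\Sigma\subseteq\operatorname{conv}(X)$, and $z^j\in X$ for all $j$.*

(b) *The inequality $v\ge0$ is a cut from an $m$-row model $P_{\text{full}}$ with $n$ finite upper bounds on continuous variables.*

*Proof* (a) Let $(u,y)$ be a vertex of $K_0\times Y$. Every integer $x\in Q$ with $\kappa(x)=\pi(u,y)$ gives a point $(x,u,0)\in X$. By Lemma 2(b), $[u,y]$ is an average of such points. Hence $\Sigma\subseteq\operatorname{conv}(X)$. Finally, the $x$-part of $z^j$ is integer.

(b) Eliminating $v$ from the equations of (4) leaves $m$ equations. We use the slacks $2-s_0,\ s_1,\dots,s_{n+1}$ and $t$, and keep only the upper bounds on $s_1,\dots,s_n$.

Let $x\in Q$ be integer. By Lemma 2(a), $H(x)=A\hat u$ for some $\hat u$ in a face $\Gamma_j$. The equations $Au=A\hat u+vc$ give $v=\ell_j(u)$ if $j\le n+1$, and $v=t_l$ if $j=n+1+l$. In both cases, the bounds that we kept imply $v\ge0$.

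The equations also show that $mv$ is the sum of $q-\frac12p+\sum_lt_l$ and a function of $x$. This expression has positive coefficients on $2-s_0$, $s_{n+1}$ and $t$, so Lemma 1(a) applies. □

## 5 The number of rows

Our lower bounds use a single property of lifted cuts: their dual multipliers lie in a space of small dimension.

**Lemma 3** *Let $P'\supseteq X$ be compact and convex, and let $g\ge0$ be a lifted $k$-row cut of $P'$. There are a vector $\sigma$ of slacks of $P'$ and vectors $\lambda^0,\dots,\lambda^{n+m}\ge0$, spanning a space of dimension at most $k+1$, such that the functions $G_j:=(\lambda^j)^T\sigma$ have the following properties:*

(a) *$G_j-g$ agrees with an affine function of $x$ on $\operatorname{aff}(P')$;*

(b) *$0\le G_j(z^j)\le g(z^j)$.*

*Proof* Let $\sigma$ be the continuous variables of the model. Its rows can be written $R\sigma=b(x)$ with $b$ affine, and the cut as $g=\beta(x)+\alpha^T\sigma$. Let $x^j$ be the $x$-part of $z^j$. The linear program $\min\{\alpha^T\sigma:R\sigma=b(x^j),\ \sigma\ge0\}$ is feasible, and its value is at least $-\beta(x^j)$. Take an optimal dual solution $\mu^j$, and let $\lambda^j:=\alpha-R^T\mu^j\ge0$. Then $g-G_j=\beta(x)+(\mu^j)^Tb(x)$ on $\operatorname{aff}(P')$, and this is nonnegative at $x^j$. All the $\lambda^j$ lie in the span of $\alpha$ and the $k$ rows of $R$. □

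Fix a point $z^*$ in the relative interior of $\Sigma$. Let $w$ be the direction that increases $s_0$ by one, decreases $s_1$, $v$ and every $t_l$ by one, and leaves the other variables unchanged. It preserves the equations of (4). Since the $u$-part of $z^*$ is interior to $K$, we have $z^*+\delta w\in P$ for small $\delta>0$. As in [5], we show that some point of this kind survives each round.

**Proposition 5** *Suppose that condition (ii) of Theorem 1 fails. Let $P'\supseteq X$ be a compact convex set containing $z^*+\delta w$ for some $\delta>0$. Then $\mathcal L_k(P')$ contains $z^*+\delta'w$ for some $\delta'>0$.*

*Proof* Otherwise, there is a sequence of lifted $k$-row cuts $g\ge0$ that are violated at points $z^*+\delta'w$ with $\delta'$ decreasing to zero. Scale them to have slope $-1$ along $w$, so that $g(z^*)\to0$. They are nonnegative on $\Sigma$ and $z^*$ is in its relative interior. Hence $g\to0$ on all of $\Sigma$.

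Take the functions $G_j$ of Lemma 3. Since $w$ does not change $x$, they also have slope $-1$ along $w$. They are nonnegative at $z^*+\delta w$, so $G_j(z^*)\ge\delta$.

Represent each facet of $\Sigma$ by an affine function $F$ on $\operatorname{aff}(\Sigma)$, nonnegative on $\Sigma$, with $F(z^*)=1$. Every slack of $P'$ restricts to a nonnegative combination of these functions. Therefore

$$G_j/G_j(z^*)=\sum_F\Lambda_{jF}F\quad\text{on }\Sigma,$$

where $\Lambda$ is a nonnegative matrix of rank at most $k+1$ whose rows sum to one. Pass to a convergent subsequence, and let $\Lambda$ now denote the limit. Its rank is still at most $k+1$. By Lemma 3, the function $\bar G_j:=\sum_F\Lambda_{jF}F$ depends only on $(p,q,t,y)$ and vanishes at $z^j$. It equals one at $z^*$.

An affine function that is nonnegative on $\Sigma$ and vanishes at $z^j$ must vanish on $\Gamma_j\times Y$, since $z^j$ is in the relative interior of that set. For $j\le n+1$, it thus does not depend on $y$, $t$ or $s_j$. It follows that $\bar G_j$ is a positive multiple of $\ell_j$ for $j\le n+1$.

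If $m=1$, the failure of (ii) means that $k=1$ and $n\ge1$. By (3), the functions $\ell_0,\ell_1,\ell_2$ are linearly independent. So $\Lambda$ has rank at least three, a contradiction.

Now let $m\ge2$. For each $j$, we find a facet $F$ with $\Lambda_{jF}>0$ that vanishes at none of $z^0,\dots,z^{j-1}$.

- For $j=0$, any facet with $\Lambda_{0F}>0$ will do.
- For $1\le j\le n+1$, the coefficient of $s_{j-1}$ in $\ell_j$ is negative. Choose $F$ with $\Lambda_{jF}>0$ and a negative coefficient on $s_{j-1}$. Suppose that $F(z^i)=0$ for some $i<j$. Then $F$ depends only on $s$. Since $K_0$ contains the whole facet $t_1=0$ of $K$, the function $F$ is nonnegative on $[0,2]^{n+2}$. But $s_{j-1}<2$ at $z^i$, and increasing it makes $F$ negative, a contradiction.
- For $j=n+1+l$, any $F$ with $\Lambda_{jF}>0$ vanishes on $\Gamma_j\times Y$. It is thus a positive multiple of $t_l$, and $t_l=1$ at every other $z^i$.

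Row $i$ of $\Lambda$ only gives weight to facets that vanish at $z^i$. The chosen columns therefore form a triangular matrix with a positive diagonal. Hence $k+1\ge n+m+1$, a contradiction. □

*Proof of Theorem 1* Propositions 1 and 3 show that (ii) implies (i), with one round when $k\ge m+n$. If (ii) fails, consider the cut $v\ge0$ of Proposition 4. By Proposition 5, every $\mathcal L_k^r(P)$ contains a point $z^*+\delta w$ with $\delta>0$, at which $v=-\delta$. □

Note where the second row was used. For $m=1$, the polytope $K_0$ is a simplex, and its facets can be substituted for the bounds, as in Sect. 3. For $m\ge2$, it contains a whole facet of the box, which rules out this substitution.

## 6 Gap closed

Infinite rank leaves open the possibility that a few rounds close almost all of the gap. We now exclude this for large $n$. In this section $m=2$, so that $t$ is a scalar and

$$Au^j=(2j+1,\ j^2,\ 1),\qquad0\le j\le n+1.\tag{5}$$

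We only use indices $j$ in this range. In the setting of Lemma 3, the restriction of $G_j-g$ to $\Sigma$ is a function of $(p,q,t,y)$. We denote by $\beta_j$ its coefficient on $q$.

To prove Theorem 2, we need two lemmas. The first says that few of the $\beta_j$ can be large.

**Lemma 4** *Let $\nu\ge0$, and let $D\ge1$ be an integer. At most $4D(k+3)$ indices $j$ satisfy both $g(z^j)\le\nu$ and $\beta_j>6\nu/D^2$.*

*Proof* For an affine function $F$ on $\Sigma$, let $F_l$ be its coefficient on $s_l$, with positive and negative parts $F_l^+$ and $F_l^-$. If $F\ge0$ on $\Sigma$, then

$$\sum_{l<j}F_l^++\sum_{l\ge j}F_l^-\le2F(z^j).\tag{6}$$

Indeed, $z^j$ is the midpoint of two points of $\Sigma$ that differ from it only by having $t=0$ and $t=2$. At the first one, $F$ is at most $2F(z^j)$. From there, we can decrease by one any of the $s_l$ with $l<j$, and increase by one any of the others, without leaving $\Sigma$.

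Suppose that the lemma fails. We can then choose indices $j_0<\dots<j_{k+3}$ that have both properties and are at least $4D$ apart. Let $I:=\{j_0,\dots,j_{k+3}-1\}$. Applying (6) to $g$ at $j_0$ and $j_{k+3}$ gives $\sum_{l\in I}|g_l|\le4\nu$.

For a chosen index $j$, define the sequences

$$f^j_l:=\sum_h\lambda^j_h(\sigma_h)_l^-,\qquad\bar f^j_l:=\sum_h\lambda^j_h(\sigma_h)_l^+.$$

Their difference is $\bar f^j_l-f^j_l=(G_j)_l=g_l+\beta_jl+\gamma_j$, where $\gamma_j$ is the coefficient of $G_j-g$ on $p$. Applying (6) to each slack $\sigma_h$ gives

$$\sum_{l<j}\bar f^j_l+\sum_{l\ge j}f^j_l\le2G_j(z^j)\le2\nu.$$

On $I$, the sequence $f^j$ is therefore within $\ell_1$-distance $6\nu$ of the sequence $\hat f^j$ that equals $-\beta_jl-\gamma_j$ for $l<j$, and zero for $l\ge j$.

For $1\le b\le k+2$, consider the linear functional

$$\psi_b(f):=\sum_{l=j_b}^{j_b+D-1}\left(f_{l-2D}-f_{l-D}-f_l+f_{l+D}\right).$$

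These functionals have coefficients $\pm1$ on disjoint subsets of $I$, and vanish on affine sequences. For $1\le a,b\le k+2$, the value $\psi_b(\hat f^{j_a})$ is thus zero if $a\ne b$. If $a=b$, it is $\beta_{j_a}D^2>6\nu$. The matrix $(\psi_b(f^{j_a}))$ is then strictly diagonally dominant by rows, so it has rank $k+2$. But its rows are the images of the $\lambda^{j_a}$ under one linear map, which contradicts Lemma 3. □

Let $w'$ be the direction that decreases $t$ and $v$ by one, leaves $s$ unchanged, and changes $x$ as does a unit increase of $q$ on $\Sigma$ at fixed $(p,t,y)$. It preserves the equations of (4). For $1\le j\le n$, it follows from (5) that $z^j+w'$ has the same $x$-part as $[\frac12(u^{j-1}+u^{j+1}),e_j]\in\Sigma$. Hence

$$z^j+w'\in P,\qquad1\le j\le n.\tag{7}$$

In particular, the minimum of $v$ over $P$ is $-1$.

We will follow averages of the points (7) over longer and longer intervals. Fix an integer $L>2k+39$, and let

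$$\theta:=1-\frac{2k+39}{L},\qquad N_r:=L^{2r}.$$

Let $T_1,T_2,\dots$ be independent random variables, with $T_r$ uniform on $\{-N_r,\dots,N_r\}$. The sum $V_r:=T_1+\dots+T_r$ is symmetric and satisfies $|V_r|\le2N_r$. For $2N_r\le i\le n-2N_r$, define

$$\zeta^i_r:=[\,\mathbb E\,u^{i+V_r},\ \mathbb E\,e_{i+T_r}\,]\in\Sigma.$$

**Lemma 5** *For $r\ge1$ and $2N_r\le i\le n-2N_r$, we have $\zeta^i_r+\theta^{r-1}w'\in\mathcal L_k^{r-1}(P)$.*

*Proof* For $r=1$, this follows from (7). Assume that it holds for $r$, and let $P':=\mathcal L_k^{r-1}(P)$, $\alpha:=\theta^{r-1}$ and $N:=N_{r+1}$. Fix $i$ with $2N\le i\le n-2N$, and let $I:=\{i-N,\dots,i+N\}$. The induction hypothesis applies to every $j\in I$.

Let $g\ge0$ be a lifted $k$-row cut of $P'$, let $g'$ be its slope along $w'$, and let $\mu:=g(\zeta^i_{r+1})\ge0$. We must show that $\mu+\theta\alpha g'\ge0$.

We first derive one inequality for each $j\in I$. Let

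$$\hat z^j:=[\,\mathbb E\,u^{j+V_r},\ e_j\,]\in\Sigma.$$

The average of these points over $I$ is $\zeta^i_{r+1}$. By (5), $\hat z^j$ and $z^j$ have the same $p$, $t$ and $y$, while $q$ is larger at $\hat z^j$ by $\mathbb EV_r^2$. Lemma 3 gives

$$G_j(\hat z^j)\le g(\hat z^j)+\beta_j\,\mathbb EV_r^2.$$

Let $\bar y:=\mathbb E\,e_{j+T_r}$. Its entries are at most $1/(2N_r+1)$, so $y':=e_j-N_r(\bar y-e_j)$ belongs to $Y$. Since $G_j\ge0$ at $[u^j,y']$, we get

$$G_j(\zeta^j_r)-G_j(\hat z^j)\le G_j(z^j)/N_r\le g(z^j)/N_r.$$

Finally, $G_j$ has slope $g'+\beta_j$ along $w'$, and is nonnegative at $\zeta^j_r+\alpha w'\in P'$. Combining these facts yields

$$0\le g(\hat z^j)+\alpha g'+g(z^j)/N_r+\beta_j\left(\mathbb EV_r^2+\alpha\right).\tag{8}$$

We now show that the last two terms are small for most $j$. As $V_r$ is symmetric and $|V_r|\le N$, the variable $i+V_{r+1}$ takes each value in $I$ with probability at least $1/(2|I|)$. So $\zeta^i_{r+1}$ is the midpoint of the average of the $z^j$, $j\in I$, and another point of $\Sigma$. The average of $g(z^j)$ over $I$ is therefore at most $2\mu$. It follows that $g(z^j)>L\mu$ for at most $2|I|/L$ indices.

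Apply Lemma 4 with $\nu=L\mu$ and $D=LN_r=N/L$. It shows that at most $(2k+6)|I|/L$ of the remaining indices have $\beta_j>6\mu/(LN_r^2)$.

Call the indices that are left *good*. They form a fraction at least $1-(2k+8)/L$ of $I$. Since $N_r\ge L^2$ and $0<\mathbb EV_r^2+\alpha\le5N_r^2$, the last two terms of (8) add up to at most $31\mu/L$ for a good index. The numbers $g(\hat z^j)$ are nonnegative and have average $\mu$ over $I$. Averaging (8) over the good indices thus gives

$$-\alpha g'\le\frac{\mu}{1-(2k+8)/L}+\frac{31\mu}{L}\le\frac\mu\theta.\qquad\square$$

*Proof of Theorem 2* Let $k':=2^k-1$. Choose an integer $L>2k'+39$ such that $r(2k'+39)/L\le\varepsilon$, and take the instance (4) with $m=2$ and $n=4L^{2r+2}$. Proposition 4 and (7) give the two optimal values and (a).

By Proposition 2, it is enough to prove (b) and (c) for $\mathcal L_{k'}$. Lemma 5, applied with $k'$ and $i=n/2$, gives a point of $\mathcal L_{k'}^r(P)$ with $v=-\theta^r\le-1+\varepsilon$. This is (b). Since $k'<n+2$, Proposition 5 gives (c). □

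Remark that the infinite rank also occurs in a problem that has only two rows to begin with. Take the model of Theorem 2(a), with finite valid bounds on all its variables, as a MIP of its own. By (1) and Proposition 2, the cut is not valid for any of its iterated closures $\mathcal C_k^{r'}$.

## 7 Summary

We determined how many rows lifted cuts need in order to derive, in finitely many rounds, all fully strengthened cuts of bounded MIPs. For models with $m$ rows and $n$ upper bounds on continuous variables, the answer is $\min\{2,n+1\}$ if $m=1$, and $m+n$ if $m\ge2$. Bounds on integer variables cost nothing once rows can be combined. Bounds on continuous variables cost one row each, starting with the two-row model.

The difference also shows in the gap closed. For any fixed number of rows and rounds, there are instances on which the four weaker models together close an arbitrarily small part of the gap, while one fully strengthened two-row cut closes all of it.

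Our instances are large and rely on aggregated rows, so they do not explain the percentages observed on MIPLIB in [18]. They do show that, in general, the advantage of full strengthening cannot be recovered by giving the weaker models a fixed number of additional rows.
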